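\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\SP}{\cS^{\diamond}}
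\newcommand{\SD}{\cS^{\circlearrowright}}
\newcommand{\SJ}{\cS^{(J)}}
\newcommand{\bx}{\bm{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DPSGD}{\mathsf{DP}\text{-}\mathsf{SGD}}
\newcommand{\ABLQ}{\mathsf{ABLQ}}
\newcommand{\fail}{\mathsf{fail}}

\title{Shuffling Once vs.\ Poisson Subsampling:\\ A Quadratic Gap in Epochs for High-Dimensional\\ Non-Convex Training with Private Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially Private Stochastic Gradient Descent (DP-SGD) needs more noise with a fixed data order than with Poisson subsampling. We show that no optimizer and no correlated noise can make up the difference, for the worst-case task of finding a stationary point of a smooth non-convex objective in high dimension. Our lower bound covers every algorithm that takes polynomially many steps, evaluates the current batch near its iterates, and has $(\eps,\delta)$-private iterates, with $\eps\le1$ and $\delta$ small compared to the inverse dataset size. It also covers algorithms that release only the final model, if their guarantee holds for adaptively chosen losses.

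For an explicit quantity $R$, a batch sampler that gives each example's schedule $h$ nats of secret entropy needs $\Omega(R^2/(\eps^2+h))$ epochs. Up to logarithmic factors, every sampler therefore needs $R$ epochs, and DP-SGD with truncated Poisson subsampling attains this. Persistent shuffling needs $R^2$ epochs, and a public order needs $R^2/\eps^2$. For constant $\eps$ and a dataset near the smallest feasible size, these two samplers save at most logarithmic factors over full-batch training. When the ratio of gradient noise to target accuracy is bounded, DP-SGD matches the bound, up to logarithmic factors, for every number of reshuffles.
\end{abstract}

\section{Introduction}\label{sec:intro}

$\DPSGD$~\citep{abadi} trains a model by clipping the gradients in a mini-batch, summing them, and adding Gaussian noise. The amount of noise depends on the \emph{batch sampler}. Poisson subsampling has the best understood analysis, but it needs fresh secret randomness for every example throughout training. It is much easier to shuffle a large dataset once and then read it repeatedly in the same order.

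Chua et al.~\citep{chua24b} asked which sampler gives the best utility under correct privacy accounting. They proved lower bounds on the noise required by \emph{persistent} shuffling, which reuses one permutation, and by \emph{dynamic} shuffling, which draws a new one in each epoch. Their experiments with a neural network favored truncated Poisson subsampling at high privacy.

These results concern one mechanism, namely independent Gaussian noise on batch sums. A practitioner who wants to keep a fixed order can change the mechanism instead. DP-FTRL~\citep{kairouz} and matrix mechanisms~\citep{denisov,multiepoch} were designed for this purpose: they correlate the noise across steps and need no secret sampling. For smooth convex losses and i.i.d.\ data, one pass in a public order already gives nearly optimal error~\citep{ztc}. One could also try non-Gaussian noise, non-linear aggregation, or variance reduction. This leads to the question we study:

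\begin{quote}\centering\slshape
How many epochs does each batch sampler need,\\
when it is paired with the best private training algorithm for it?
\end{quote}

\begin{algorithm}[t]
\caption{General training algorithm with a batch sampler}
\label{alg:general}
\begin{algorithmic}
\REQUIRE Black-box access to the losses $\ell(\cdot\,;x_1),\dots,\ell(\cdot\,;x_n)$ on $\R^d$.
\STATE Choose $w_0\in\R^d$.
\FOR{$t=1,\dots,T$}
\STATE Receive a batch $S_t\subseteq[n]$ from the sampler.
\STATE For each $i\in S_t$, observe $\ell(\cdot\,;x_i)$ on a neighborhood of each of $w_0,\dots,w_{t-1}$.
\STATE Choose $w_t$ as any randomized function of everything observed so far.
\ENDFOR
\RETURN $w_T$
\end{algorithmic}
\end{algorithm}

\subsection{Contributions}

We consider all algorithms of the form of Algorithm~\ref{alg:general}. The task is to find $w$ with $\|\nabla F(w)\|\le\gamma$. The training loss $F$ is $H$-smooth and starts at most $\Delta$ above its infimum, and each per-example gradient is within $L$ of $\nabla F$. Define
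\begin{equation}\label{eq:params}
K:=\frac{H\Delta}{\gamma^2},\qquad \kappa:=\frac L\gamma,\qquad R:=\frac{\kappa K\sqrt d}{n}.
\end{equation}
Here $K$ is the order of the number of steps of gradient descent, and $\kappa$ is a noise-to-signal ratio. All results are in the high-dimensional regime of Assumption~\ref{as:regime}, whose main requirement is $d\gtrsim K/\eps^2$ up to logarithmic factors. Table~\ref{tab:results} summarizes them.

\paragraph{A Lower Bound for Every Sampler.}
Suppose that the iterates are $(\eps,\delta)$-DP, and that the set of steps in which an example is used has entropy $h$ on average. We show that success in $E$ epochs requires
\[
E\cdot(\eps^2+h)\ \gtrsim\ R^2
\]
(Theorem~\ref{thm:main}). Nothing is assumed about how the algorithm aggregates gradients or adds noise. The bound also holds when only the final model is released, provided that the privacy guarantee tolerates adaptively chosen losses. The hard datasets are i.i.d., so the bound does not rely on an unfavorable order of the data.

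\paragraph{Optimality of Poisson Subsampling.}
In $E$ epochs, no sampler has $h$ much larger than $E\log T$. Hence about $R$ epochs are always necessary. $\DPSGD$ with truncated Poisson subsampling attains this, and it works for datasets within logarithmic factors of the smallest feasible size (Theorem~\ref{thm:upper}). In our model it is therefore optimal, up to logarithmic factors, in both data and computation.

\paragraph{The Cost of Reusing an Order.}
Persistent shuffling has $h\le\log n$, so it needs about $R^2$ epochs. With $J$ secret permutations, the product $EJ$ must be about $R^2$ or more. For constant $\eps$ and nearly minimal $n$, Poisson subsampling takes $\widetilde\Theta(\sqrt K)$ epochs. Persistent shuffling and deterministic batches take $\widetilde\Theta(K)$, as full-batch gradient descent does (Corollary~\ref{cor:gap}). So does a shuffle buffer, a sampler whose analysis was left open in~\citep{chua24b}, unless it holds an inverse-polylogarithmic fraction of the dataset.

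\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Batch sampler & Necessary for every algorithm & Sufficient for $\DPSGD$\\
\midrule
Truncated Poisson & $R$ & $R$\\
Dynamic shuffle & $R$ & $R+\kappa^2R^2/K$\\
$J$ secret permutations & $R^2/J$ & $J+\kappa^2R^2/J$\\
Persistent shuffle & $R^2$ & $\min\{K,\ \kappa^2R^2\}$\\
Public random order & $R^2/\eps^2$ & $\min\{K,\ (\kappa^2+\eps^{-2})R^2\}$\\
Deterministic & $R^2/\eps^2$ & $K$\\
\bottomrule
\end{tabular}
\caption{Numbers of epochs under Assumption~\ref{as:regime}, up to logarithmic factors and rounding, when $n\gtrsim\kappa\sqrt{Kd}/\eps$. For smaller $n$ the task is infeasible in our model. The lower bound $R$ holds for every sampler.}
\label{tab:results}
\end{table}

\subsection{Related Work}

Most comparisons of batch samplers fix the Gaussian mechanism and study its privacy curve. This includes lower bounds for shuffling~\citep{chua24a,chua24b,ertan}, analyses of random allocation~\citep{ballsbins,fs}, and the optimality of balanced sampling in the limits of small and large noise~\citep{dong}. Correlated noise provably helps in linear regression~\citep{corrnoise}, and it is often combined with amplification~\citep{bandmf,mg}. We know of no earlier result that separates the samplers for optimization when the mechanism is unrestricted.

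The closest lower bounds are those of Menart and Nikolov~\citep{mn}. They show that private convex optimization needs a number of gradient evaluations that grows with $\sqrt d$; for non-smooth losses, they assume an oracle that privatizes its responses to mini-batches. Their bounds count evaluations and do not distinguish between samplers. For non-convex losses, noisy gradient descent reaches gradient norm about $(\sqrt d/(\eps n))^{1/2}$~\citep{wyx}. Arora et al.~\citep{arora} improve this when every individual loss is smooth, and prove a lower bound of order $\sqrt d/(\eps n)$ for all private algorithms, whatever their running time.

Our proof uses two established techniques. The first is the use of randomly rotated chain functions in oracle lower bounds~\citep{carmon,arjevani}. The second is fingerprinting~\citep{buv,dssuv}. Embedding a sequence of hard estimation problems in one stream also appears in lower bounds for continual release~\citep{jain}. Our additions are a chain in which each link can be passed only by solving a $\Theta(d)$-dimensional estimation problem, and a fingerprinting bound in which the sampler enters through its entropy.

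Annamalai~\citep{annamalai} constructs a loss that records the history of $\DPSGD$ in its last iterate. Our treatment of hidden iterates uses this idea. It applies to every algorithm, but needs an adaptively chosen loss. Our upper bounds use standard tools, including the swapping argument of~\citep{erlingsson,checkins} and the control of bias by mutual information~\citep{russo,xu}.

\section{Preliminaries}\label{sec:prelims}

Two distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(\Gamma)\le e^\eps Q(\Gamma)+\delta$ and $Q(\Gamma)\le e^\eps P(\Gamma)+\delta$ for every event $\Gamma$. As in~\citep{kairouz,chua24b}, two datasets are \emph{adjacent} if one is obtained from the other by replacing an example with $\bot$, whose loss is identically zero. A mechanism is \emph{$(\eps,\delta)$-DP} if its outputs on adjacent datasets are $(\eps,\delta)$-close.

Norms are Euclidean and logarithms are natural. We write $\Ent$ for Shannon entropy, $I$ for mutual information, and $h_2$ for the binary entropy function. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout,
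\[
\Lambda:=\log(nd/\delta),
\]
and $\widetilde\Theta$ hides powers of $\Lambda$.

\subsection{Batch Samplers}

A sampler draws batches $S_1,\dots,S_T\subseteq[n]$ independently of the data. Part of its randomness may be a \emph{public seed}. For an integer $E\ge1$, it \emph{uses $E$ epochs} if $\Ex\sum_t|S_t|\le nE$.

\begin{definition}[Schedule entropy]
The \emph{schedule} of example $i$ is $\Sigma_i:=\{t:i\in S_t\}$. The \emph{schedule entropy} of the sampler is $h:=\frac1n\sum_i\Ent(\Sigma_i\mid\text{public seed})$.
\end{definition}

A permutation sampler orders $[n]$ in each epoch and cuts the order into consecutive batches of size $b$; the last batch may be shorter. We consider the following samplers.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item The \emph{deterministic} sampler $\cD$ always uses the identity order. The \emph{public random order} sampler reuses one uniform permutation, which is its public seed.
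\item The sampler $\SJ$ draws $J$ independent secret uniform permutations, and uses each for $E/J$ consecutive epochs. \emph{Persistent} shuffling $\SP$ is the case $J=1$, and \emph{dynamic} shuffling $\SD$ is the case $J=E$.
\item A \emph{shuffle buffer} of size $M$ begins each epoch holding examples $1,\dots,M$. It repeatedly emits a uniformly random occupant and loads the next example, if any remains.
\item The \emph{truncated Poisson} sampler $\cP_{b,B,T}$ of~\citep{chua24b} puts each example in each batch independently with probability $b/n$, and reduces any batch larger than $B$ to size $B$.
\end{itemize}

\subsection{Private Training}

\begin{definition}[The task]\label{def:task}
Fix $H,\Delta,L,\gamma>0$. A differentiable loss and a dataset form an \emph{admissible instance} if $F:=\frac1n\sum_i\ell(\cdot\,;x_i)$ has an $H$-Lipschitz gradient, $F(0)-\inf F\le\Delta$, and $\|\nabla\ell(w;x_i)-\nabla F(w)\|\le L$ for all $w$ and $i$. An algorithm \emph{succeeds} if $\Pr[\|\nabla F(w_T)\|\le\gamma]\ge1/2$ on every admissible instance.
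\end{definition}

In Algorithm~\ref{alg:general}, we take the neighborhoods to be balls of radius $\gamma/H$. The algorithm thus sees values and all derivatives at the current and past iterates, and at nearby points, for the price of one use of the example. It has unlimited memory and knows the indices in each batch. We assume $T\le(nd)^2$; another fixed polynomial would only change constants.

\begin{definition}[Private training]\label{def:private}
An algorithm is \emph{private} if it has at least one of the following properties, where privacy is required for each value of the public seed.
\begin{enumerate}[label=(P\arabic*),leftmargin=10mm,itemsep=1pt]
\item For every fixed loss, the sequence $(w_0,\dots,w_T)$ is $(\eps,\delta)$-DP.
\item The final model $w_T$ is $(\eps,\delta)$-DP for every rule that chooses the loss of step $t$ as a function of $w_0,\dots,w_{t-1}$.
\end{enumerate}
\end{definition}

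The Adaptive Batch Linear Queries mechanism $\ABLQ$~\citep{chua24a} releases $\sum_{i\in S_t}\psi_t(x_i)+\cN(0,\sigma^2I_d)$ at step $t$. The query $\psi_t$ takes values in the unit ball and may depend on earlier releases. A guarantee obtained through $\ABLQ$ implies both (P1) and (P2). The same is true of the usual guarantees for matrix mechanisms~\citep{denisov}.

\begin{assumption}\label{as:regime}
For a sufficiently large absolute constant $C_*$,
\[
0<\eps\le1,\qquad 0<\delta\le\frac1{C_*n},\qquad K\ge C_*,\qquad 1\le\kappa^2\le\min\{n,d\},\qquad d\ge\frac{C_*K\Lambda^2}{\eps^2}.
\]
\end{assumption}

We use one elementary fact repeatedly (cf.~\citep[Proposition 3.2]{chua24b}). If two $(\eps,\delta)$-close distributions are each changed by at most $\eta$ in total variation, and $\eps\le1$, then the results are $(\eps,\delta+4\eta)$-close.

\section{Lower bounds for multi-epoch training}\label{sec:lower}

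\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:regime}, suppose that a private algorithm succeeds with a sampler that uses $E$ epochs and has schedule entropy $h$. Then
\[
n\ \ge\ \frac{c\,\kappa\sqrt{Kd}}{\eps}\qquad\text{and}\qquad E\,(\eps^2+h)\ \ge\ c\,R^2.
\]
\end{theorem}

The hard loss contains $\Theta(K)$ \emph{locks}, which must be opened in order. Each lock has a random \emph{key} in dimension $\Theta(d)$, and each example holds a noisy copy of it. The copies become visible only after the previous lock opens. An iterate that opens a lock must therefore be correlated with the noise of the examples read since then. Summed over locks and examples, the normalized correlation is $\Omega(\kappa K\sqrt d)$. On the other hand, an example is read for about $E$ locks at most. The iterates and its schedule together carry about $\eps^2+h$ nats about it, so it contributes $O(\sqrt{E(\eps^2+h)})$.

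Set $\eta:=(nd)^{-10}$. In the proof we use only success probability $1/3$ and privacy parameters $(\eps,\delta+4\eta)$. This slack will be needed for shuffle buffers.

\paragraph{The hard loss.}
Let $m:=\lfloor d/2\rfloor$ and write $w=(u,y)\in\R^{d-m}\times\R^m$. The block $u$ records progress, and the block $y$ holds a guess of the current key. Fix the following $C^\infty$ functions.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item $\alpha:\R\to[0,\pi/2]$ equals $0$ on $(-\infty,2]$ and $\pi/2$ on $[3,\infty)$.
\item $\phi:\R\to[0,1]$ is non-decreasing, equals $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$, and has $\phi'\ge1/4$ on $[2,3]$.
\item $\zeta:\R\to[0,\infty)$ is non-decreasing, has $\zeta'=0$ outside $[-2,3]$, and has $\zeta'=3$ on $[-1,2]$.
\item $\beta:[0,\infty)\to[0,1]$ is non-increasing, equals $1$ on $[0,1/4]$, and equals $0$ on $[1/2,\infty)$.
\item $q:[0,\infty)\to[0,5]$ has $0\le q'\le1$, equals the identity on $[0,4]$, and is constant on $[5,\infty)$.
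\end{itemize}
In any dimension, let $\Omega(y):=\int_0^{\|y\|}q$ and $\Pi:=\nabla\Omega$. The map $\Pi$ is $1$-Lipschitz, has norm at most $5$, and is the identity on the ball of radius $4$.

Let $N$ be the number of locks. For $s\in\R^N$, define the gates
\[
\chi_k(s):=\cos^2\alpha(s_k)\prod_{j<k}\sin^2\alpha(s_j).
\]
The gate $\chi_k$ is a smooth indicator that $k$ is the first small coordinate of $s$. The loss is specified by orthonormal vectors $a_1,\dots,a_N\in\R^{d-m}$ and keys $v_1,\dots,v_N\in\R^m$. An example is a tuple $z=(z_1,\dots,z_N)$ of vectors in $\R^m$. With $s_k=s_k(u):=\ip{a_k}{\rho\,\Pi(u/\rho)}$, set
\begin{equation}\label{eq:loss}
f(u,y;z):=\rho^2\Omega(u/\rho)+\Omega(y)-C_0\sum_{k=1}^N\phi(s_k)-\sum_{k=1}^N\chi_k(s)\Big[\ip{z_k}{\Pi(y)}+\zeta(s_k)\,\beta(\|y-v_k\|)\Big].
\end{equation}
When gate $k$ is active, the data pull $y$ towards $v_k$. Once $y$ is close to $v_k$, the last term pushes $u$ along $a_k$, which eventually activates gate $k+1$. We prove the following in Appendix~\ref{apx:geometry}.

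\begin{lemma}\label{lem:geometry}
There are absolute constants $C_0,C_1\ge1$ and a choice $\sqrt N\le\rho\le C\sqrt N$ with these properties.
\begin{enumerate}[label=(\alph*),leftmargin=7mm,itemsep=1pt]
\item If $\max_k\|z_k\|\le4$, then $f(\cdot\,;z)$ is $C_1$-smooth and $C_1\sqrt N$-Lipschitz, and $f(0;z)-\inf f(\cdot\,;z)\le C_1N$.
\item For all $w,z,z'$, we have $\|\nabla f(w;z)-\nabla f(w;z')\|\le C_1\max_k\|z_k-z_k'\|$.
\item If $\|v_k\|\le1.1$ and $\|z_k-v_k\|\le1/8$ for all $k$, then $\|\nabla f(u,y;z)\|\ge1/8$ whenever $s_N(u)<2$.
\end{enumerate}
\end{lemma}

We take
\[
N:=\Big\lfloor\frac{K}{100C_1^2}\Big\rfloor,\qquad \nu:=\frac{\kappa}{40C_1},\qquad r:=\frac{10C_1\gamma}{H},\qquad \ell(w;z):=10\gamma r\,f(w/r;z).
\]
Draw $a=(a_1,\dots,a_N)$ as a uniformly random orthonormal family. Independently draw all $v_k$ and $\xi_{ik}$ from $\cN(0,I_m/m)$. Example $i$ has components
\[
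z_{ik}:=v_k+\nu\,\xi_{ik}.
\]
Let $\cG_1$ be the event that $0.9\le\|v_k\|\le1.1$, $\|\xi_{ik}\|\le2$ and $\|\frac1n\sum_j\xi_{jk}\|\le2/\sqrt n$ for all $i,k$. By concentration of Gaussian norms, it fails with probability at most $2(n+2)Ne^{-cm}\le\eta$.

Since $f$ is affine in $z$, we have $F=\ell(\cdot\,;\bar z)$, where $\bar z$ is the average example. On $\cG_1$, we have $\|\bar z_k-v_k\|\le2\nu/\sqrt n\le1/8$ and $\|z_{ik}-\bar z_k\|\le4\nu$. Lemma~\ref{lem:geometry} then shows that the instance is admissible, and that every point with $\|\nabla F\|\le\gamma$ has $s_N\ge2$.

From now on we divide all iterates by $r$ and work with $f$. The neighborhoods then have radius at most $1/10$. We write $w_t=(u_t,y_t)$.

\paragraph{The idealized run.}
Let $\tau_0:=-1$, and let $\tau_k$ be the first $t>\tau_{k-1}$ with $\|y_t-v_k\|\le3/4$, or $\infty$ if there is none. We say that lock $k$ \emph{opens} at time $\tau_k$. Step $t$ is in \emph{stage $k$} if $\tau_{k-1}<t\le\tau_k$. The stage of step $t$ is determined by the keys and $w_0,\dots,w_{t-1}$.

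Let $f^{(k)}$ be obtained from \eqref{eq:loss} by setting $s_j=0$ for all $j\ge k$ and deleting the term that contains $\beta(\|y-v_k\|)$. It depends only on $(a_j,v_j)_{j<k}$ and $z_1,\dots,z_k$. In the \emph{idealized run}, steps in stage $k$ are answered with $f^{(k)}$, and steps after $\tau_N$ are answered with $f$.

\begin{lemma}\label{lem:hiding}
Fix the keys, the coins of the algorithm and sampler, and any dataset, possibly containing $\bot$. Let $\cG_2$ be the event that $|s_j(u_t)|\le1/2$ in the idealized run for all $j$ and all times $t\le\tau_j$. Then $\cG_2$ has probability at least $1-\eta$ over $a$. On $\cG_2$, the real and idealized runs coincide.
\end{lemma}
\begin{proof}
Whether $t\le\tau_j$, and the value of $u_t$ in that case, do not depend on $a_j,\dots,a_N$. Given $a_1,\dots,a_{j-1}$, the vector $a_j$ is uniform on the unit sphere of a space of dimension at least $d/4$. Since $\|\rho\,\Pi(u_t/\rho)\|\le5\rho$, the spherical cap bound gives
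\begin{equation}\label{eq:cap}
\Pr\big[t\le\tau_j\text{ and }|s_j(u_t)|>1/2\big]\le2\exp\big(-d/(800\rho^2)\big).
\end{equation}
As $\rho^2\le CK$, a union bound over $j$ and $t$ proves the first claim.

Assume $\cG_2$. A step in stage $k$ observes neighborhoods of iterates $w_t$ with $t<\tau_k$. On such a neighborhood, $|s_j|\le0.6$ for $j\ge k$. Thus $\phi(s_j)=\alpha(s_j)=0$ for $j\ge k$, and $\chi_j=0$ for $j>k$. If $t>\tau_{k-1}$, then $\|y-v_k\|>1/2$ on the neighborhood, so the deleted term vanishes. If $t\le\tau_{k-1}$, then $|s_{k-1}|\le0.6$, so $\chi_k=0$ and the term again vanishes. Hence $f$ and $f^{(k)}$ give the same answers, and the runs agree by induction on the step.
\end{proof}

Call the idealized run \emph{finished} if $\tau_N<\infty$ and $s_N(u_T)\ge2$. Its \emph{view} $V$ is $(w_0,\dots,w_{\tau_N})$ if it is finished, and a symbol $\fail$ otherwise. The next lemma is the only place where Definition~\ref{def:private} is used. Let $\delta':=\delta+8\eta$.

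\begin{lemma}\label{lem:view}
Fix the keys and the public seed. For adjacent datasets, the laws of $V$, averaged over $a$, are $(\eps,\delta')$-close.
\end{lemma}
\begin{proof}
Suppose that (P1) holds. For fixed $a$, the view computed from the real run is a post-processing of its iterates. Average over $a$, and apply Lemma~\ref{lem:hiding} to both datasets.

Suppose that (P2) holds, and fix a set $\Gamma$ of views. Draw a uniformly random orthonormal family $a_1,\dots,a_{N-1},a^0,a^1$. Answer as in the idealized run until lock $N$ opens. At that time, set $\iota:=1$ if $(w_0,\dots,w_{\tau_N})\in\Gamma$ and $\iota:=0$ otherwise, and continue with $a_N:=a^\iota$. If the lock never opens, set $\iota:=0$. For each fixed family, this is a rule of the kind allowed in (P2).

Given $a_1,\dots,a_{N-1}$, the pair $(a^0,a^1)$ is exchangeable and independent of the run up to $\tau_N$. So this experiment has the law of the idealized run. Moreover, given the whole run and $a_1,\dots,a_N$, the unused vector $a^{1-\iota}$ is uniform on the unit sphere orthogonal to $a_1,\dots,a_N$. Consider the following function of the final model:
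\[
\mathsf{dec}(w_T):=\{j\in\{0,1\}:\ip{a^j}{\rho\,\Pi(u_T/\rho)}\ge2\}.
\]
Apply the cap bound to $a^{1-\iota}$, and apply \eqref{eq:cap} to $a_N$. Except with probability $\eta$, we get $\mathsf{dec}=\{\iota\}$ if the run is finished and $\mathsf{dec}=\emptyset$ otherwise. Up to this error, on either dataset, the event $V\in\Gamma$ equals the event that $\mathsf{dec}=\{1\}$, or that $\mathsf{dec}=\emptyset$ and $\fail\in\Gamma$. Apply (P2) to the latter event and average over the family.
\end{proof}

\paragraph{Opening a lock leaves fingerprints.}
We need some freedom in deciding which examples to charge for a stage. A \emph{cover} is a family of sets $A(t',t)\subseteq[n]$, for $-1\le t'<t\le T$, of one of two kinds. The \emph{exact} cover is $A(t',t)=\bigcup_{t'<j\le t}S_j$, where $S_0:=\emptyset$. A \emph{fixed} cover consists of non-random sets that always contain these unions. When $\tau_k<\infty$, write $A_k:=A(\tau_{k-1},\tau_k)$. Let $\hat y_t:=y_t/\|y_t\|$, with $\hat y_t:=0$ if $y_t=0$. Set $\theta:=6\sqrt\Lambda$.

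\begin{lemma}\label{lem:finger}
Fix a cover. With probability at least $1-\eta$, the idealized run satisfies
\[
\sqrt m\sum_{i\in A_k}\ip{\hat y_{\tau_k}}{\xi_{ik}}\ \ge\ \nu\sqrt m\,\ip{\hat y_{\tau_k}}{v_k}-\theta\sqrt{\nu^2+|A_k|}
\]
for every $k$ with $\tau_k<\infty$. We call this event $\cG_3$.
\end{lemma}
\begin{proof}
Fix $k$, and condition on all randomness except $v_k$ and $(\xi_{ik})_{i\le n}$. This determines $\tau_{k-1}$, which we may assume to be finite. Consider an auxiliary run that uses $f^{(k)}$ at every step after $\tau_{k-1}$. It agrees with the idealized run through time $\tau_k$. It depends on the remaining randomness only through those $z_{ik}$ that it reads.

Fix $t>\tau_{k-1}$ and $A\subseteq[n]$. In the auxiliary run, the event $\{A(\tau_{k-1},t)=A\}$, and the value of $y_t$ on this event, are determined by $(z_{ik})_{i\in A}$. Define
\[
U_A:=\nu v_k-\sum_{i\in A}\xi_{ik}\ \sim\ \cN\Big(0,\frac{\nu^2+|A|}{m}I_m\Big).
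\]
For $i\in A$, the covariance of $U_A$ and $z_{ik}$ is $(\nu-\nu)I_m/m=0$. These vectors are jointly Gaussian, so $U_A$ is independent of $(z_{ik})_{i\in A}$. Therefore
\[
\Pr\Big[A(\tau_{k-1},t)=A,\ \sqrt m\,\ip{\hat y_t}{U_A}>\theta\sqrt{\nu^2+|A|}\Big]\le e^{-\theta^2/2}\Pr[A(\tau_{k-1},t)=A].
\]
Summing over $A$, $t$ and $k$ gives at most $N(T+1)e^{-18\Lambda}\le\eta$. Outside these events, take $t=\tau_k$.
\end{proof}

\paragraph{Privacy and entropy limit fingerprints.}
The sets $A_k$ may be secret, so privacy alone does not bound the sums in Lemma~\ref{lem:finger}. The next lemma charges the missing information to the entropy of a hint $O$.

\begin{lemma}\label{lem:info}
Let $g\sim\cN(0,I_D)$ be independent of $\omega$. Suppose that the law of $V$ given $(\omega,g)$ is always $(\eps,\delta')$-close to a law $Q_\omega$ that does not depend on $g$, where $\eps\le1$ and $\delta'\le1/2$. Let $O$ be any discrete random variable, and let $W\in\R^D$ be a function of $(\omega,V,O)$ with $\|W\|^2\le N$. Then
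\[
\Ex\ip Wg\le\sqrt{2\big(2\eps^2+\Ent(O\mid\omega)+h_2(\delta')\big)\,\Ex\|W\|^2}+\delta'\sqrt{ND}.
\]
\end{lemma}
\begin{proof}
We begin with a standard reduction to $\delta'=0$; a similar one is used in~\citep{fmt}. Fix $(\omega,g)$, and let $p$ and $p_0$ be densities of the conditional law of $V$ and of $Q_\omega$. Clamp $p$ pointwise to $[e^{-\eps}p_0,e^\eps p_0]$. This removes mass at most $\delta'$ and adds mass at most $\delta'$. Restore total mass one within the same bounds, either by only adding mass or by only removing it. In the first case the total mass removed is at most $\delta'$, and in the second the total mass added is. So the resulting density $p'$ is within $\delta'$ of $p$ in total variation. It also satisfies $\KL(p'\|p_0)\le\eps(e^\eps-1)\le2\eps^2$.

Use a maximal coupling to draw $V'$ with conditional density $p'$, so that $\Pr[V'\ne V\mid\omega,g]\le\delta'$. Let $Y:=(\omega,V',O,\bm1_{V'=V})$. By the chain rule,
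\[
I(g;Y)\le2\eps^2+\Ent(O\mid\omega)+h_2(\delta').
\]
A distribution with mean $\mu$ has KL divergence at least $\|\mu\|^2/2$ from $\cN(0,I_D)$. Hence $\Ex\|\Ex[g\mid Y]\|^2\le2I(g;Y)$. Since $W\bm1_{V'=V}$ is a function of $Y$, Cauchy--Schwarz gives
\[
\Ex\big[\ip Wg\bm1_{V'=V}\big]\le\sqrt{2I(g;Y)\,\Ex\|W\|^2}.
\]
The event $V'\ne V$ contributes at most $\delta'\sqrt N\,\Ex\|g\|\le\delta'\sqrt{ND}$.
\end{proof}

\begin{proposition}\label{prop:master}
Fix a cover. In the idealized run, let $\bar E:=\frac1n\Ex\big[\bm1_{V\ne\fail}\sum_k|A_k|\big]$. Let $\bar h$ be the schedule entropy if the cover is exact, and $0$ if it is fixed. Then
\[
\bar E\,\Big(\eps^2+\bar h+\frac{K\Lambda}n\Big)\ge cR^2.
\]
\end{proposition}
\begin{proof}
Let $g_i:=\sqrt m\,(\xi_{i1},\dots,\xi_{iN})\sim\cN(0,I_{Nm})$. Let the $k$th block of $W_i\in\R^{Nm}$ be $\hat y_{\tau_k}$ if the run is finished and $i\in A_k$, and $0$ otherwise. Then $\|W_i\|^2\le N$ and $\sum_i\Ex\|W_i\|^2\le n\bar E$. We bound the mean of $X:=\sum_i\ip{W_i}{g_i}$ in two ways.

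Let $\cG:=\cG_1\cap\cG_2\cap\cG_3$. If $\cG$ holds and the real run outputs a point with $\|\nabla F\|\le\gamma$, then $s_N(u_T)\ge2$. By $\cG_2$, this forces $\tau_N<T$. Thus, with probability at least $1/3-3\eta\ge1/4$, the event $\cG$ holds and the run is finished.

If $\|y-v\|\le3/4$ and $\|v\|\ge0.9$, then $y\ne0$ and
\[
2\ip yv\ge\|y\|^2+\|v\|^2-\tfrac9{16}\ge2\|y\|\sqrt{0.81-\tfrac9{16}}\ge0.8\,\|y\|.
\]
Also $\theta\le0.1\sqrt m$. By Lemma~\ref{lem:finger}, a finished run in $\cG$ therefore has
\[
X\ge0.3\,\nu N\sqrt m-\theta\sum_k\sqrt{|A_k|}\ge0.3\,\nu N\sqrt m-\theta\sqrt{N\textstyle\sum_k|A_k|}.
\]
An unfinished run has $X=0$. Since $\Ex X^2\le n^2N^2m$, the complement of $\cG$ contributes at most $nN\sqrt{3\eta m}\le0.01\,\nu N\sqrt m$ in absolute value. By Jensen's inequality,
\begin{equation}\label{eq:Xlow}
\Ex X\ge0.06\,\nu N\sqrt m-\theta\sqrt{Nn\bar E}.
\end{equation}

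For the upper bound, let $\omega$ consist of the keys and the public seed. Fix $i$, and let $Q_\omega$ be the law of $V$ given $\omega$ when example $i$ is replaced by $\bot$. Averaging Lemma~\ref{lem:view} over the other examples verifies the hypothesis of Lemma~\ref{lem:info} for $g=g_i$. In a finished run, $(\omega,V)$ determines all $\tau_k$ and $\hat y_{\tau_k}$. So $W_i$ is a function of $(\omega,V,O)$, where $O=\Sigma_i$ for the exact cover and $O$ is constant for a fixed cover. We have $h_2(\delta')\le\Lambda/n$ and $n\delta'\le0.01\,\nu$. Summing Lemma~\ref{lem:info} over $i$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:Xup}
\Ex X\le n\sqrt{2(2\eps^2+\bar h+\Lambda/n)\,\bar E}+0.01\,\nu N\sqrt m.
\end{equation}
Combine \eqref{eq:Xlow} and \eqref{eq:Xup}, divide by $n$, and square. The claim follows because $\nu N\sqrt m/n\ge cR$ and $\theta^2N\le36K\Lambda$.
\end{proof}

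\begin{proof}[Proof of Theorem~\ref{thm:main}]
First use the fixed cover $A(t',t)=[n]$, which has $\bar E\le K$. Proposition~\ref{prop:master} gives
\[
\eps^2+K\Lambda/n\ge c\kappa^2Kd/n^2.
\]
So either $n\ge c\kappa\sqrt{Kd}/\eps$ or $n\ge c\kappa^2d/\Lambda$. Since $\kappa\ge1$ and $\sqrt d\ge\sqrt K\Lambda/\eps$, the second inequality implies the first. This proves the bound on $n$. It also gives
\begin{equation}\label{eq:advice}
K\Lambda/n\le C\eps^2.
\end{equation}
Now use the exact cover. The stages are disjoint sets of steps, so $\sum_k|A_k|\le\sum_t|S_t|$ and $\bar E\le E$. Proposition~\ref{prop:master} and \eqref{eq:advice} complete the proof.
\end{proof}

\paragraph{Consequences for specific samplers.}

\begin{corollary}\label{cor:samplers}
Under Assumption~\ref{as:regime}, suppose that a private algorithm succeeds in $E$ epochs.
\begin{enumerate}[label=(\roman*),leftmargin=9mm,itemsep=1pt]
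\item For every sampler, $E\ge cR/\sqrt\Lambda$.
\item For $\SJ$, we have $EJ\ge cR^2/\Lambda$. In particular, $E\ge cR^2/\Lambda$ for $\SP$.
\item For $\cD$, and for any sampler whose randomness is all public, $E\ge cR^2/\eps^2$.
\item For a shuffle buffer of size $M$, we have $E+KM\Lambda/n\ge cR^2/\eps^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), use $h_2(p)\le p\log(e/p)\le p\log T+1/T$. By subadditivity, $\Ent(\Sigma_i)\le\Ex|\Sigma_i|\log T+1$, and so $h\le CE\Lambda$. For (ii), the schedule of an example is determined by its $J$ positions, so $h\le J\log n$. In (iii), $h=0$.

For (iv), number the items of the $E$-fold repeated input consecutively. Item $j$ cannot be emitted before position $j-M+1$, and it has been loaded by position $j$. Once loaded, it survives each emission with probability at most $1-1/M$. By a union bound, except with probability $\eta$, every item in the epochs that are used is emitted within $M':=\lceil CM\Lambda\rceil$ positions of its number.

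Condition the sampler on this event. The algorithm remains private with parameters $(\eps,\delta+4\eta)$, and its success probability remains at least $1/3$. The examples belonging to the items in $(b\max\{t',0\}-M',\ bt+M']$ now form a fixed cover. It has $\bar E\le E+2NM'/n$. Apply Proposition~\ref{prop:master} and \eqref{eq:advice}.
\end{proof}

The difficulty of these instances comes from privacy. At $u=4\sum_{j<k}a_j$ and $y=0$, the $y$-gradient of example $i$ is $-z_{ik}$. Averaging $O(\kappa^2)$ of these locates $v_k$ within distance $1/4$ with high probability, and one more gradient then reveals $a_k$. A non-private algorithm thus opens all the locks with $O(\kappa^2K)$ uses of examples, in any order.

\section{Upper bounds via \texorpdfstring{$\DPSGD$}{DP-SGD}}\label{sec:upper}

Write $[g]_{3L}:=g\cdot\min\{1,3L/\|g\|\}$. Starting from $w_0=0$, we make $T_0:=\lceil2000K\rceil$ updates
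\begin{equation}\label{eq:dpsgd}
w_t=w_{t-1}-\frac1{18H}\Big(\hat g_t+\frac{3L\sigma}{b}\,\cN(0,I_d)\Big),\qquad \hat g_t:=\frac1b\sum_{i\in S_t}[\nabla\ell(w_{t-1};x_i)]_{3L}.
\end{equation}
The final model is a uniformly random one of $w_0,\dots,w_{T_0-1}$. The batch size is $b:=\lceil5\kappa\sigma\sqrt d\,\rceil$.

With a permutation sampler and $b\le n/2$, we use only the first $S:=\lfloor n/b\rfloor-1$ batches of each epoch. This leaves the last position unused, which simplifies the privacy proof. If $b>n/2$, we instead use full batches with $\sigma=C\sqrt{K\Lambda}/\eps$.

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:regime} holds and $n\ge C\kappa\sqrt{Kd}\,\Lambda^{3/2}/\eps$. For a suitable $\sigma$, this version of $\DPSGD$ satisfies (P1) and (P2), and succeeds within $E$ epochs, in each of the following cases.
\begin{enumerate}[label=(\roman*),leftmargin=9mm,itemsep=1pt]
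\item Deterministic full batches, with $E\ge CK$.
\item Truncated Poisson subsampling with $B=2b$, and $E\ge CR\sqrt\Lambda$.
\item $\SJ$, with $J$ dividing $E$ and $EJ\ge C\kappa^2R^2\Lambda$.
\item $\SD$, with $E\ge C(R\sqrt\Lambda+\kappa^2R^2/K)$.
\item A public random order, with $E\ge CR^2(\kappa^2+\Lambda/\eps^2)$.
\end{enumerate}
\end{theorem}

We use three standard facts about privacy~\citep{dr,dong19,bbg}.
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item If batches are fixed and each example is used at most $k$ times, then $\ABLQ$ is $(\eps,\delta)$-DP for $\sigma\ge C\sqrt{k\log(2/\delta)}/\eps$, where $\eps\le1$.
\item Poisson subsampling at rate $b/n$ turns a $(1,\delta_0)$-DP Gaussian step into a $(2b/n,\delta_0)$-DP step.
\item For $\eps_0\le2$, the adaptive composition of $k$ mechanisms that are each $(\eps_0,\delta_0)$-DP is $(C\eps_0\sqrt{k\log(1/\delta_1)}+Ck\eps_0^2,\ k\delta_0+\delta_1)$-DP.
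\end{itemize}

\paragraph{Convergence with biased batches.}
Let $\bar g(w):=\frac1n\sum_i[\nabla\ell(w;x_i)]_{3L}$, and let $e_t:=\hat g_t-\bar g(w_{t-1})$ be the batch error. For a permutation sampler, $e_t$ need not have conditional mean zero.

\begin{lemma}\label{lem:descent}
If $b\ge5\kappa\sigma\sqrt d$ and $\Ex\|e_t\|^2\le\gamma^2/400$ for all $t$, then the final model has $\|\nabla F\|\le\gamma$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Write $\nabla F=\nabla F(w_{t-1})$ and $G_t:=\min\{\|\nabla F\|,2L\}$. If $\|\nabla F\|\le2L$, then nothing is clipped and $\bar g=\nabla F$. In this case $\ip{\hat g_t}{\nabla F}\ge\frac78G_t^2-2\|e_t\|^2$.

Otherwise, each clipped gradient has norm at least $L$ and makes an angle of at most $\pi/6$ with $\nabla F$. The component of $\hat g_t$ along $\nabla F$ is then non-negative and at least $\sqrt3L/2-\|e_t\|$. So $\ip{\hat g_t}{\nabla F}\ge\sqrt3L^2-2L\|e_t\|\ge L^2-2\|e_t\|^2$. In both cases,
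\[
\ip{\hat g_t}{\nabla F}\ge\tfrac14G_t^2-2\|e_t\|^2,\qquad \|\hat g_t\|^2\le\tfrac92G_t^2+2\|e_t\|^2.
\]
The Gaussian noise is independent of $w_{t-1}$ and $S_t$. Smoothness therefore gives
\[
18H\,\Ex[F(w_t)-F(w_{t-1})]\le-\tfrac18\Ex G_t^2+3\,\Ex\|e_t\|^2+\frac{L^2\sigma^2d}{4b^2}.
\]
Summing over $t$, we obtain $\frac1{T_0}\sum_t\Ex G_t^2\le(\frac{144}{2000}+\frac{24}{400}+\frac2{25})\gamma^2\le\gamma^2/4$. Since $\gamma\le L$, Markov's inequality finishes the proof.
\end{proof}

\paragraph{Privacy and bias under a reused permutation.}
The next two lemmas are proved in Appendix~\ref{apx:shuffle}.

\begin{lemma}\label{lem:amplify}
Run $\ABLQ$ for $T'\le E_0S$ steps, cycling through the first $S$ batches of one secret uniform permutation, where $Sb<n$. Let $p\ge2$ and $\sigma^2\ge4pE_0$. There is an absolute constant $C$ such that, if $\lambda:=Cp\sqrt{T'}\,b/(n\sigma)$ is at most $1/2$, then the run is $(3\lambda,2^{1-p})$-DP.
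\end{lemma}

\begin{lemma}\label{lem:bias}
If \eqref{eq:dpsgd} uses independent uniform permutations, each for at most $E_0$ consecutive epochs, then $\Ex\|e_t\|^2\le CL^2(1/b+E_0/\sigma^2)$. If $E_0=1$ and $\sigma\ge4$, then also $\Ex\|e_t\|^2\le CL^2(1/b+b/(n\sigma^2))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In (i), take $b=n$ and $\sigma=C\sqrt{K\Lambda}/\eps$. The run is private, $e_t=0$, and $n\ge5\kappa\sigma\sqrt d$. So Lemma~\ref{lem:descent} applies.

In the other cases $\sigma$ will exceed a large absolute constant. Since $b\ge5\sigma\kappa^2$, the term $L^2/b$ is then a sufficiently small multiple of $\gamma^2$. We also have $\log T_0\le C\Lambda$. The assumption on $n$ gives
\begin{equation}\label{eq:budget}
\frac{b\sqrt{T_0}}{n\sigma}\le\frac{c\,\eps}{\Lambda^{3/2}},
\end{equation}
where $c$ can be made as small as we need.

In (ii), take $\sigma=C\sqrt\Lambda$, so that a step without subsampling is $(1,\delta/(4T_0))$-DP. Ignore truncation at first. Subsampling, composition and \eqref{eq:budget} give $(\eps,\delta/2)$-DP. Also $\Ex\|e_t\|^2\le9L^2/b$, so Lemma~\ref{lem:descent} applies. Truncation occurs with probability at most $T_0e^{-b/3}\le\delta/8$, because $b\ge\sqrt d\ge C_*\Lambda$. It therefore costs at most $\delta/2$ in privacy and $\delta/8$ in success probability. Finally, $bT_0/n\le CR\sqrt\Lambda$.

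In (iii), (iv) and (v), each permutation is used for $E_0=E/J$, $1$ and $E$ epochs respectively. Take, respectively,
\[
\sigma=C\kappa\sqrt{E_0\Lambda},\qquad \sigma=C\big(\sqrt\Lambda+\kappa^2R/K\big),\qquad \sigma=C\sqrt E\,\big(\kappa+\sqrt\Lambda/\eps\big).
\]
We have $3T_0b/n\le CR\sigma$, so in each case the hypothesis on $E$ ensures that $E\ge3T_0b/n$. If $b>n/2$, then $E\ge T_0$ and the argument for (i) applies. Otherwise $S\ge n/(3b)$, so $E$ epochs supply at least $T_0$ batches. Lemma~\ref{lem:bias} gives $\Ex\|e_t\|^2\le\gamma^2/400$. In (iv), this uses its second bound and $b/(n\sigma^2)\le CR/(K\sigma)$. Hence the algorithm succeeds.

In (v), privacy holds for every fixed permutation. In (iii) and (iv), let $T':=\min\{E_0S,T_0\}$. The run uses at most $2T_0/T'$ permutations, each for at most $T'$ steps. Choose $p=C\Lambda$ so that $2T_0\cdot2^{1-p}\le\delta/2$. By \eqref{eq:budget}, the parameter in Lemma~\ref{lem:amplify} satisfies $\lambda\sqrt{T_0/T'}\le c\eps/\sqrt\Lambda$. Composition over the permutations gives $(\eps,\delta)$-DP.
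\end{proof}

Combining the two sections gives the quadratic gap.

\begin{corollary}\label{cor:gap}
Suppose that Assumption~\ref{as:regime} holds with $\eps=1$, and that $n=\Theta(\kappa\sqrt{Kd}\,\Lambda^{3/2})$ satisfies the hypothesis of Theorem~\ref{thm:upper}. The least number of epochs in which a private algorithm can succeed, with the best batch size, is
\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item $\widetilde\Theta(\sqrt K)$ for truncated Poisson subsampling, and also for dynamic shuffling if $K\ge\kappa^4$;
\item $\widetilde\Theta(K)$ for persistent shuffling, for deterministic batches, and for a shuffle buffer of size $M\le cn/\Lambda^4$.
\end{itemize}
\end{corollary}
\begin{proof}
Here $R=\Theta(\sqrt K/\Lambda^{3/2})$. Apply Corollary~\ref{cor:samplers} and Theorem~\ref{thm:upper}. With $b=n$, every permutation sampler supplies full batches.
\end{proof}

For example, take $H=\Delta=L=1$, $d=n$, $\delta=n^{-2}$ and $\gamma=Cn^{-1/4}\log^{3/4}n$. Poisson subsampling reaches this accuracy in $\widetilde\Theta(n^{1/4})$ epochs. With a single shuffle, the best private algorithm takes $\widetilde\Theta(n^{1/2})$.

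\section{Conclusion}\label{sec:conclusion}

For high-dimensional smooth non-convex training with private iterates, the advantage of Poisson subsampling over persistent shuffling persists when the mechanism is optimized. In the worst case, the number of epochs can be reduced only by adding secret randomness to the examples' schedules, and truncated Poisson $\DPSGD$ is optimal up to logarithmic factors.

Several questions remain. First, our upper bounds for the shuffle samplers can exceed the lower bounds by a factor of about $\kappa^2$. This factor comes from the dependence between the iterates and the permutation. We do not know whether dynamic shuffling matches Poisson subsampling when $\kappa^4\gg K$.

Second, Definition~\ref{def:private} does not cover an algorithm whose only guarantee is for the final model under a fixed loss. Such an algorithm could open our locks internally using a few examples, so a lower bound for it would need a different construction.

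Finally, our bounds are for worst-case losses. They are consistent with the benefits of correlated noise on convex problems and in experiments. It would be useful to identify conditions on non-convex losses under which one shuffle suffices.

\appendix

\section{Geometry of the Hard Loss}\label{apx:geometry}

We prove Lemma~\ref{lem:geometry}. The gates are non-negative and sum to at most $1$. We first show that along any unit-speed line in $\R^N$,
\begin{equation}\label{eq:gates}
\sum_k|\dot\chi_k|\le C,\qquad\sum_k|\ddot\chi_k|\le C,
\end{equation}
with $C$ independent of $N$.

Write $\alpha_j=\alpha(s_j)$, and consider the unit vector $\Psi:=\bigotimes_j(\cos\alpha_j,\sin\alpha_j)$. Its squared entries give the law of $N$ independent bits, and $\chi_k$ is the probability that the first zero is in position $k$. For any signs $\varsigma_k$, we can thus write $\sum_k\varsigma_k\chi_k=\ip\Psi{D\Psi}$ with a constant diagonal matrix $D$ of norm at most $1$.

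Let $\Psi^j$ and $\Psi^{ij}$ be obtained from $\Psi$ by rotating the indicated factors by $\pi/2$. These vectors and $\Psi$ are orthonormal, and
\[
\dot\Psi=\sum_j\dot\alpha_j\Psi^j,\qquad \ddot\Psi=\sum_j\ddot\alpha_j\Psi^j-\sum_j\dot\alpha_j^2\,\Psi+2\sum_{i<j}\dot\alpha_i\dot\alpha_j\Psi^{ij}.
\]
Along a unit-speed line, $\sum_j\dot\alpha_j^2\le C$ and $\sum_j|\ddot\alpha_j|\le C$. So $\dot\Psi$ and $\ddot\Psi$ have bounded norm, and the first two derivatives of $\ip\Psi{D\Psi}$ are bounded. Choosing the signs gives \eqref{eq:gates}.

\paragraph{Parts (a) and (b).}
Let $G(s,y)$ be the last sum in \eqref{eq:loss}. The first two derivatives of $\Pi$ and of $y\mapsto\beta(\|y\|)$ have operator norms bounded independently of the dimension. So for $\|z_k\|\le4$, each bracket in $G$ has bounded value, gradient and Hessian. By \eqref{eq:gates} and the product rule, $|G|$, $\|\nabla G\|$ and $\|\nabla^2G\|$ are at most an absolute constant $C_2$.

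Set $C_0:=4(C_2+4)$ and $\Phi(s,y):=C_0\sum_k\phi(s_k)+G(s,y)$. Then $\|\nabla^2\Phi\|\le C$, and $\|\nabla_s\Phi\|\le C_3\sqrt N$ for some absolute constant $C_3\ge1$. Set $\rho:=C_3\sqrt N$.

The map $u\mapsto s(u)$ is $1$-Lipschitz, and its second derivative has norm at most $C/\rho$. Hence $\Phi(s(u),y)$ has a bounded Hessian. The two $\Omega$ terms are non-negative and $1$-smooth, vanish at the origin, and have gradients of norm at most $5\rho$ and $5$. Finally, $f(0;z)\le C_2$ and $f\ge-C_0N-C_2$. This proves (a). Part (b) follows by applying \eqref{eq:gates} in the same way to $\sum_k\chi_k\ip{z_k-z_k'}{\Pi(y)}$.

\paragraph{Part (c).}
If $\|u\|>4\rho$, then $\|\nabla_uf\|\ge4\rho-\rho\ge1$. Otherwise $s_j=\ip{a_j}u$, and
\[
\ip{a_j}{\nabla_uf}=s_j-C_0\phi'(s_j)-\partial_{s_j}G.
\]
If some $s_j$ lies in $[2,3]$, this is at most $3-C_0/4+C_2=-1$.

Suppose that no $s_j$ lies in $[2,3]$. Since $s_N<2$, there is a first index $k$ with $s_k<2$. Near $s$, the gate $\chi_k$ equals $1$ and all other gates vanish. There are three cases.
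\begin{itemize}[leftmargin=5mm,itemsep=1pt]
\item If $\|y\|>4$, the $\beta$ term vanishes nearby, and $\|\nabla_yf\|\ge4-\|z_k\|\ge1$.
\item If $\|y\|\le4$ and $\|y-v_k\|>1/4$, then
\[
\nabla_yf=y-z_k-\zeta(s_k)\,\beta'(\|y-v_k\|)\frac{y-v_k}{\|y-v_k\|}.
\]
Since $\zeta\ge0$ and $\beta'\le0$, its component along $y-v_k$ is at least $\|y-v_k\|-\|z_k-v_k\|\ge1/8$.
\item If $\|y-v_k\|\le1/4$, then $\ip{a_k}{\nabla_uf}\le s_k-\zeta'(s_k)$. This is at most $-1$, both for $s_k\le-1$ and for $-1\le s_k<2$.\hfill$\square$
\end{itemize}

\section{Privacy and Bias of Shuffled Batches}\label{apx:shuffle}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Generate the permutation as follows. Put the differing example in position $n$ and arrange the others uniformly. Then swap position $n$ with a uniformly random position $j\in[n]$. It suffices to prove the claim conditionally on the initial arrangement.

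Let $Q_0$ be the law of the outputs when no swap is made. Position $n$ is unused, so $Q_0$ is the same for both datasets. For one of the datasets, let $Z_{j,t}$ be the likelihood ratio of the first $t$ outputs under swap $j$, relative to $Q_0$. The actual output law $P$ has likelihood ratio $Z:=\frac1n\sum_jZ_{j,T'}$. Under $Q_0$,
\[
Z_{j,t}=Z_{j,t-1}\exp\big(\ip{\mu_{j,t}}{g_t}-\tfrac12\|\mu_{j,t}\|^2\big).
\]
Here the $g_t$ are independent standard Gaussian vectors, and $\mu_{j,t}$ is determined by earlier outputs. We have $\|\mu_{j,t}\|\le2/\sigma$, and $\mu_{j,t}=0$ unless position $j$ belongs to the batch of step $t$.

Write $\|\cdot\|_p$ for the norm in $L^p(Q_0)$. Each position is used at most $E_0$ times, so $\|Z_{j,t}\|_p\le\exp(2pE_0/\sigma^2)\le2$. For a standard normal $g$ and $0\le s\le1/\sqrt p$, the inequality $|e^x-1|\le|x|e^{|x|}$ and Cauchy--Schwarz give $\|e^{sg-s^2/2}-1\|_p\le C\sqrt p\,s$. Only $b$ of the $Z_{j,t}$ change in a step. So each increment of the martingale $\frac1n\sum_jZ_{j,t}$ has $L^p$ norm at most $C\sqrt p\,b/(n\sigma)$.

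For $p\ge2$, martingale differences $D_t$ satisfy $\|\sum_tD_t\|_p^2\le(p-1)\sum_t\|D_t\|_p^2$~\citep{rio}. Therefore
\begin{equation}\label{eq:moment}
\|Z-1\|_p\le Cp\sqrt{T'}\,\frac b{n\sigma}.
\end{equation}
Let $\lambda$ be twice the right-hand side. Then $\Ex(|Z-1|-\lambda)_+\le\Ex|Z-1|^p/\lambda^{p-1}\le\lambda2^{-p}$. For every event $\Gamma$, it follows that
\[
|P(\Gamma)-Q_0(\Gamma)|\le\lambda Q_0(\Gamma)+\lambda2^{-p}.
\]
The same holds for the other dataset. For $\lambda\le1/2$, we have $(1+\lambda)/(1-\lambda)\le\min\{3,e^{3\lambda}\}$. So the two laws are $(3\lambda,4\lambda2^{-p})$-close.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
For a fixed $w$, the vectors $[\nabla\ell(w;x_i)]_{3L}-\bar g(w)$ have mean zero and norm at most $6L$. The average $\bar e$ of $b$ independent uniform draws from them satisfies $\Pr[\|\bar e\|>s]\le2\exp(-bs^2/(72L^2))$~\citep{pinelis}. Hence $\Ex\exp(cb\|\bar e\|^2/L^2)\le2$. Sampling without replacement does not increase the expectation of a convex function of the average~\citep{hoeffding}, so this also holds for a uniform $b$-subset. The batch $S_t$ is marginally such a subset. By the Donsker--Varadhan inequality,
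\begin{equation}\label{eq:dv}
\Ex\|e_t\|^2\le\frac{CL^2}b\big(1+I(S_t;w_{t-1})\big).
\end{equation}

To bound the mutual information, condition on the outputs produced before the current permutation was drawn. They are independent of it. Replace $w_{t-1}$ by all later outputs through step $t-1$, and reveal the $b$ entries of $S_t$ one at a time. By the chain rule and convexity, each entry contributes at most the largest KL divergence between the output laws for two possible values $i,i'$ of that entry, given the earlier entries.

The two conditional permutations can be coupled to differ by the transposition of $i$ and $i'$. This changes at most $2E_0$ batch sums, each by at most twice the clipping norm. The divergence is therefore at most $4E_0/\sigma^2$. With \eqref{eq:dv}, this proves the first bound.

Now let $E_0=1$ and $\sigma\ge4$. After the conditioning, at least $n/2$ examples remain uniformly permuted. Their positions include all earlier batches of this epoch and an unused position. The two cases differ by replacing one of these examples with another. The derivation of \eqref{eq:moment} applies to any such replacement. With $p=4$, it gives likelihood ratios $Z,Z'$ relative to a common $Q_0$ such that
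\[
\|Z-Z'\|_4\le C\sqrt S\,b/(n\sigma).
\]
By convexity of $x\mapsto x^{-2}$, we also have $\Ex_{Q_0}[(Z')^{-2}]\le\exp(12/\sigma^2)\le C$. The KL divergence is at most the $\chi^2$ divergence, which is
\[
\Ex_{Q_0}\frac{(Z-Z')^2}{Z'}\le\|Z-Z'\|_4^2\,\|1/Z'\|_2\le\frac{Cb}{n\sigma^2}.
\]
With \eqref{eq:dv}, this proves the second bound.
\end{proof}

\end{document}
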